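\documentclass[conference, 10pt, twocolumn]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}

\begin{document}

\title{Finite-Length Coding Theorems and Optimal Coding Efficiency
for Flash Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The rates at which a block of $N$ flash cells with $K$ levels can be
written $T$ times between erases are known in the limit
$N\to\infty$. We prove two finite-length versions of this coding
theorem. The first holds for fixed $K$, $T$ and error probability
$0<\epsilon<1$. It determines the largest weighted sum of message
lengths, for any fixed positive weights, to within an additive
constant: every round except the last loses $\frac12\ln N$ nats. The
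second holds with zero error for all $N$, $K$ and $T$. Its gap in a
round is governed by the number of cells programmed and the fraction
of cells available, rather than by $N$. For fixed $K$ and
$0<\epsilon<1$, and all $T\le N$, we show that the total number of
nats that can be recorded is
$N\ln\binom{T+K-1}{T}-\frac{T-1}{2}\ln\frac NT+O(T\ln\ln N)$. For
fixed $K$, we also find the optimal zero-error coding efficiency to
within an additive constant, uniformly in the block length and the
payload. Our codes are shown to exist; efficient encoding is not
addressed.
\end{abstract}

\section{Introduction}

A flash memory stores data in cells that have $K$ distinguishable
levels. Programming moves a cell through these levels in one direction
only. To move it back, a whole block of $N$ cells must be erased, and
a block wears out after a limited number of erases. It is therefore
useful to record several messages, one after another, between two
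erases.

Rivest and Shamir \cite{rivest} introduced this problem for binary
write-once memories, and Heegard \cite{heegard} found the capacity
region of such memories. Fu and Han Vinck \cite{fu} extended the
result to a class of memories that includes $K$-level cells. Efficient
codes approaching capacity appear in \cite{burshtein,shpilka}, and the
speed of convergence of explicit codes is studied in \cite{chee}. For
a fixed message alphabet, Jiang et al.\ \cite{jiang} determined the
number of possible rewrites to within a constant factor. Zhang and
Pfister \cite{zhang} studied the average information stored per cell
level.

Our starting point is the paper of Ma \cite{ma}. Suppose that one of
$M_t$ messages is recorded in round $t$, for $t=1,\ldots,T$. Ma
defines the payload and the coding efficiency as
\begin{align}
p=\frac{1}{NT}\sum_{t=1}^T\ln M_t,\qquad
c=\frac{\alpha}{KN}\sum_{t=1}^T\ln M_t,
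\end{align}
where $\alpha>0$ is a cost constant of the device. (We use nats
throughout.) The coding theorem of \cite{ma}, which gives the same
region as \cite{fu}, says that rates $l_t$ are asymptotically
achievable exactly when
\begin{align}
\label{region}
l_t\le H(U(t)\,|\,U(t-1)),\qquad t=1,\ldots,T,
\end{align}
for some random levels $K-1=U(0)\ge U(1)\ge\cdots\ge U(T)\ge0$. Ma
also gives upper and lower bounds on $c$, which do not match, and
concludes that efficiency must be traded against payload.

The method of types turns (\ref{region}) into a finite-length
statement with an uncertainty of $O(\ln N)$ nats per round. This
leaves two questions. For fixed $T$, the coefficient of $\ln N$ is not
determined. For $T$ proportional to $N$, where the efficiency is
highest, the accumulated uncertainty has the same order as the total
information recorded. We address both questions. Write $L=K-1$ and
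$Z_T=\binom{T+L}{L}$, and let $B_\epsilon(N,K,T)$ be the largest value
of $\sum_t\ln M_t$ at error probability at most $\epsilon$.

Theorem \ref{sharp} determines the maximum of
$\sum_t\lambda_t\ln M_t$ to within an additive constant, for fixed
$K$, $T$, $0<\epsilon<1$ and weights $\lambda_t>0$. With equal weights
it gives
\begin{align}
\label{fixedT}
B_\epsilon(N,K,T)=N\ln Z_T-\frac{T-1}{2}\ln N+O(1).
\end{align}
There is no term of order $\sqrt N$, and the logarithmic term does not
depend on $K$. Theorem \ref{zero} is a zero-error coding theorem for
all $N$, $K$ and $T$. If a round lowers the levels by a bounded total
amount, and a constant fraction of the cells is available at each
level concerned, its two bounds differ by a constant depending only on
these bounds and on $K$.

We then let $T$ grow. For fixed $K$ and $0<\epsilon<1$, and all
$T\le N$ with $N\ge3$, we obtain
\begin{align}
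\label{allT}
B_\epsilon(N,K,T)={}&N\ln Z_T-\frac{T-1}{2}\ln\frac NT\notag\\
&+O(T\ln\ln N).
\end{align}
With zero error, for fixed $K$ and $2\le T\le N/C_K$, where $C_K$ is a
constant, we obtain
\begin{align}
\label{allTzero}
B_0(N,K,T)=N\ln Z_T-\Theta\Big(T\ln\frac NT\Big).
\end{align}
Finally, the largest zero-error efficiency is
$\alpha(1-1/K)(\ln N+O(1))$ for all $N$ and $K$. The lower bound in
\cite{ma} has coefficient $\alpha(1-e^{-2})/2$, and its scheme is
allowed to fail with constant probability in each round.

The use of local estimates for sums of independent variables to find
logarithmic terms is familiar from channel coding \cite{ppv,moulin}.
Finite-length bounds are also known for channels with an i.i.d.\ state
known to the encoder \cite{scarlett}. In our problem the state is
produced by the code itself and must be controlled over all rounds.
The zero-error theorem builds on Pikhurko's construction of Tur\'an
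systems \cite{pikhurko}, as explained before Lemma \ref{colour}.

Section \ref{sec_coding} proves the two coding theorems. Sections
\ref{sec_upper} and \ref{sec_lower} give the upper and lower bounds
for growing $T$. Section \ref{sec_tradeoff} applies them to the
tradeoff between efficiency and payload, and Section \ref{sec_concl}
lists what remains open.

\section{Coding Theorems}
\label{sec_coding}

Let $K\ge2$ and write $[n]=\{1,\ldots,n\}$. A state is a vector
$x\in\{0,\ldots,L\}^N$, and states are compared coordinatewise. As in
\cite{ma}, the erased state is $x(0)=(L,\ldots,L)$ and programming
lowers levels. In round $t$, the encoder maps the state $x(t-1)$ and a
message in $[M_t]$ to a state $x(t)\le x(t-1)$. The decoder sees only
$x(t)$ and $t$. Both maps are deterministic. The messages are
independent and uniform. We call $(M_1,\ldots,M_T)$
\emph{$\epsilon$-achievable} if some code decodes all $T$ messages
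correctly with probability at least $1-\epsilon$. For $\epsilon=0$,
every message sequence must be decoded correctly.

A \emph{trajectory} is a sequence $x(0)\ge x(1)\ge\cdots\ge x(T)$.
There are $Z_T^N$ trajectories. Correctly decoded message sequences
have distinct trajectories, so
\begin{align}
\label{count}
(1-\epsilon)\prod_tM_t\le Z_T^N .
\end{align}

Fix weights $\lambda_1,\ldots,\lambda_T>0$, with sum $\Lambda$ and
maximum $\lambda_*$. Put $V_T\equiv0$ and, for $t=T,\ldots,1$, define
\begin{align}
V_{t-1}(i)&=\lambda_t\ln\sum_{j=0}^{i}e^{V_t(j)/\lambda_t},\\
P_t(j|i)&=e^{(V_t(j)-V_{t-1}(i))/\lambda_t},\qquad 0\le j\le i.
\end{align}
The function $V_t$ is strictly increasing for $t<T$. Let $U(t)$ be the
Markov chain with $U(0)=L$ and transition probabilities $P_t$. Let
$\pi_t$ be the law of $U(t)$, and put
\begin{align}
l_t=H(U(t)\,|\,U(t-1)),\qquad F=V_0(L).
\end{align}
Then $\pi_t(L)>0$ and $l_t>0$. Taking the expectation of $\ln P_t$ and
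summing over rounds gives
\begin{align}
\label{meanV}
\E\,V_t(U(t))=\sum_{u>t}\lambda_ul_u .
\end{align}
In particular $F=\sum_t\lambda_tl_t$. By Gibbs' inequality, $F$ is the
largest weighted sum of rates in the region (\ref{region}).

We extend $P_t$ to states as a product over the cells, and write $P$
for the resulting law on trajectories. With
$\Phi_t(x)=\sum_nV_t(x_n)$, we have
\begin{align}
\label{gibbs}
P_t(y|x)=e^{(\Phi_t(y)-\Phi_{t-1}(x))/\lambda_t},\qquad y\le x.
\end{align}
Put $\imath_t=-\ln P_t(x(t)|x(t-1))$. On every trajectory,
(\ref{gibbs}) telescopes to
\begin{align}
\label{telescope}
\sum_t\lambda_t\imath_t=NF.
\end{align}

\begin{theorem}
\label{sharp}
Fix $K$, $T$, positive weights $\lambda_t$ and $A>0$. Let
\begin{align}
\Psi(N)=NF-\frac{\lambda_1+\cdots+\lambda_{T-1}}{2}\ln N.
\end{align}

(i) There is a constant $C$ such that, for $N\ge C$ and
$e^{-N^2}\le\epsilon<1$, the sizes $(M_t)$ are $\epsilon$-achievable
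whenever $|\ln M_t-Nl_t|\le A\sqrt N$ for all $t$ and
\begin{align}
\label{suff}
\sum_t\lambda_t\ln M_t\le\Psi(N)-C-\Lambda\ln\ln\frac{3T}{\epsilon}.
\end{align}

(ii) For each $0\le\epsilon<1$ there is a constant $C'$ such that, for
every $N$, all $\epsilon$-achievable sizes satisfy
\begin{align}
\sum_t\lambda_t\ln M_t\le\Psi(N)+C'.
\end{align}
\end{theorem}

For fixed $0<\epsilon<1$, the largest weighted sum is therefore
$\Psi(N)+O(1)$. It is reached with
$\ln M_t=Nl_t-\frac12\ln N-O(1)$ for $t<T$ and $\ln M_T=Nl_T-O(1)$.
The proof uses two lemmas. The first is the usual random binning
argument, as in \cite{heegard,ma}.

\begin{lemma}
\label{binning}
Let $G_0=\{x(0)\},G_1,\ldots,G_T$ be sets of states. Suppose that for
each $x\in G_{t-1}$ at least $d_t>0$ states $y\le x$ lie in $G_t$. If
$0<\epsilon<1$ and $M_t\le\max\{1,d_t/\ln(3T/\epsilon)\}$ for all $t$,
then $(M_t)$ is $\epsilon$-achievable.
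\end{lemma}

\begin{IEEEproof}
For each round, give every state an independent uniform label in
$[M_t]$. The decoder outputs the label. The encoder moves to the first
state of $G_t$ below the current one whose label is the message, and
stays put if there is none. The current state is independent of the
labels of round $t$. So the first failure occurs in round $t$ with
probability at most $(1-1/M_t)^{d_t}\le\epsilon/T$. Some choice of
labels therefore has error probability at most $\epsilon$.
\end{IEEEproof}

For the converse, let $v_t(x)=\sum_n(1-P_t(x_n|x_n))$. This is the
expected number of cells that change in round $t$ under $P$, starting
from $x$.

\begin{lemma}
\label{tree}
Let $\delta>0$ satisfy $V_t(j)-V_t(j-1)\ge\delta\lambda_t$ for
$1\le t<T$ and $1\le j\le L$. Suppose that a code produces at least
$\rho\prod_tM_t$ distinct trajectories, where $\rho>0$, on which
$v_t(x(t-1))\ge u_t\ge0$ for all $t<T$. Then
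\begin{align}
\sum_t\lambda_t\ln M_t\le{}&NF-\frac12\sum_{t<T}\lambda_t\ln(1+u_t)
\notag\\
&+2\lambda_*\Big(C_\delta T+\ln\frac1\rho\Big),
\end{align}
where $C_\delta$ depends only on $\delta$.
\end{lemma}

\begin{IEEEproof}
For a real random variable $\xi$, put
$Q(\xi)=\sup_z\Prob(z\le\xi\le z+\delta/2)$. The Kolmogorov--Rogozin
inequality \cite{petrov} states that independent variables $\xi_n$
satisfy
\begin{align}
Q\Big(\sum_n\xi_n\Big)\le C_0\Big(\sum_n(1-Q(\xi_n))\Big)^{-1/2},
\end{align}
with an absolute constant $C_0$.

Fix $t<T$ and $x$. Draw $Y$ from $P_t(\cdot|x)$, and let
$\xi_n=-\ln P_t(Y_n|x_n)$ and $\xi=\sum_n\xi_n$. Distinct values of
$Y_n$ give values of $\xi_n$ at least $\delta$ apart, and the most
likely value of $Y_n$ is $x_n$. Hence $Q(\xi_n)=P_t(x_n|x_n)$. Since
also $Q(\xi)\le1$, we get $Q(\xi)=O(1/w_t(x))$, where
$w_t(x)=\sqrt{1+v_t(x)}$. If the $i$-th largest of the probabilities
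$P_t(y|x)$, $y\le x$, equals $e^{-z}$, then
\begin{align}
i\le\E\big[e^{\xi}\,{\mathbf 1}\{\xi\le z\}\big]
\le Q(\xi)\sum_{k\ge0}e^{z-k\delta/2}.
\end{align}
So the $i$-th largest value of $w_t(x)P_t(y|x)$ is at most $C_1/i$,
where $C_1\ge1$ depends only on $\delta$. With $w_T\equiv1$, the same
bound is trivially true for $t=T$.

Put $\beta_t=\lambda_t/(2\lambda_*)\le1/2$. From $x$, the encoder of
round $t$ reaches at most $M_t$ states $y$. Summing over them gives
\begin{align}
\sum_y\big(w_t(x)P_t(y|x)\big)^{\beta_t}
&\le\sum_{i=1}^{M_t}(C_1/i)^{\beta_t}\notag\\
&\le2\sqrt{C_1}\,M_t^{1-\beta_t}.
\end{align}
Apply this for $t=T,\ldots,1$ to the sum of
$\prod_t(w_tP_t)^{\beta_t}$ over all trajectories of the code. By
(\ref{telescope}), $\prod_tP_t^{\beta_t}=e^{-NF/(2\lambda_*)}$ on each
of them. Keeping only the trajectories in the hypothesis, we obtain
\begin{align}
&\rho\Big(\prod_tM_t\Big)e^{-NF/(2\lambda_*)}
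\prod_{t<T}(1+u_t)^{\beta_t/2}\notag\\
&\qquad\le(2\sqrt{C_1})^T\prod_tM_t^{1-\beta_t}.
\end{align}
Taking logarithms proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{sharp}]
We begin with achievability. The code will hold the single statistic
$\Phi_t$ above a threshold, while the numbers of cells at each level
may fluctuate on the scale $\sqrt N$. For $0\le\gamma\le\sqrt N$, put
\begin{align}
\theta_t=\sum_{u>t}\lambda_u
\Big(\ln M_u+\gamma+\frac{{\mathbf 1}\{u<T\}}{2}\ln N\Big).
\end{align}
By (\ref{meanV}), $\theta_t=N\E V_t(U(t))+O(\sqrt N)$. Here and below,
constants do not depend on $\gamma$, $\epsilon$ or the sizes $M_t$,
and $N$ is large. Let $\nu(x)$ be the vector that counts the cells of
$x$ at each level. Let $G_T$ be the set of all states, and for
$0\le t<T$ put
\begin{align}
G_t=\{x:\ &\Phi_t(x)\ge\theta_t,\notag\\
&\|\nu(x)-N\pi_t\|_1\le A_t\sqrt N\}.
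\end{align}
We take $A_0=0$ and choose the constants $A_1,A_2,\ldots$ in turn.

Let $1\le t<T$ and $x\in G_{t-1}$, and draw $Y$ from $P_t(\cdot|x)$.
Since $\pi_{t-1}(L)>0$, the cells can be split into two parts, each
with $\Omega(N)$ cells at level $L$ in $x$. The contribution of either
part to $\Phi_t(Y)$ is a sum of independent bounded variables and has
variance $\Theta(N)$. The mean of $\nu(Y)$ is linear in $\nu(x)$, so
it is $N\pi_t+O(\sqrt N)$. Hence $\E\Phi_t(Y)=\theta_t+O(\sqrt N)$.

By the Berry--Esseen theorem \cite{petrov}, the distribution functions
of $\Phi_t(Y)$ and of the two contributions are within $O(N^{-1/2})$
of the corresponding normal ones. The normal density for $\Phi_t(Y)$
is $\Omega(N^{-1/2})$ on $[\theta_t,\theta_t+\sqrt N]$. So for a large
enough constant $h_t$, the event
\begin{align}
{\mathcal W}=\{\theta_t\le\Phi_t(Y)\le\theta_t+h_t\}
\end{align}
has probability at least $2/\sqrt N$. Also, the contribution of either
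part lies in any given interval of length $h_t$ with probability at
most $C_2/\sqrt N$, for a constant $C_2$.

By Chebyshev's inequality there is a constant $A'$ such that the count
vector of a given part of $Y$ is farther than $A'\sqrt N$ from its
mean with probability at most $1/(2C_2)$. Condition on this part and
apply the interval bound to the other part. It follows that the
deviation and ${\mathcal W}$ occur together with probability at most
$1/(2\sqrt N)$. Thus, for a large enough constant $A_t$,
\begin{align}
\Prob({\mathcal W}\mbox{ and }Y\in G_t)\ge1/\sqrt N .
\end{align}
By (\ref{gibbs}), each state $y$ in this event satisfies
\begin{align}
P_t(y|x)\le e^{(\theta_t+h_t-\theta_{t-1})/\lambda_t}
=\frac{e^{h_t/\lambda_t-\gamma}}{M_t\sqrt N}.
\end{align}
So at least $e^{\gamma-h_t/\lambda_t}M_t$ states of $G_t$ lie below
$x$. In the last round, the number of states below $x\in G_{T-1}$ is
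$e^{\Phi_{T-1}(x)/\lambda_T}\ge e^\gamma M_T$, and we put $h_T=0$.

Now take $\gamma=\max_th_t/\lambda_t+\ln\ln(3T/\epsilon)$, which is at
most $\sqrt N$ for large $N$. If $C\ge\Lambda\max_th_t/\lambda_t$,
then (\ref{suff}) gives $\theta_0\le NF$, so that $G_0=\{x(0)\}$.
Lemma \ref{binning} proves (i).

For the converse, (\ref{count}) allows us to assume that $N$ is large.
We may also assume $\sum_t\lambda_t\ln M_t\ge NF-\Lambda\ln N$. From a
given state, at most $M_t/N$ next states have
$\imath_t<\ln(M_t/N)$, and each is decoded to a single message.
Therefore at least $(1-\epsilon-T/N)\prod_tM_t$ correctly decoded
message sequences have $\imath_t\ge\ln(M_t/N)$ for all $t$. For these,
(\ref{telescope}) and our assumption give
$\imath_t\le\ln M_t+O(\ln N)$ for all $t$. So each of their
trajectories has $P$-probability at least $N^{-O(1)}/\prod_tM_t$.

Under $P$, the probability that fewer than $N\pi_T(L)/2$ cells end at
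level $L$ is $e^{-\Omega(N)}$. Only $o(\prod_tM_t)$ of the
trajectories just described can have this property. On all the others,
$v_t(x(t-1))=\Omega(N)$ for every $t$. Lemma \ref{tree}, with
$\rho=(1-\epsilon)/2$, proves (ii).
\end{IEEEproof}

We now turn to zero error and an arbitrary number of rounds. A
\emph{profile} is an array of nonnegative integers $a_j(t)$, for
$1\le j\le L$ and $0\le t\le T$, that is nonincreasing in $j$ and in
$t$ and has $a_j(0)=N$. A trajectory has this profile if exactly
$a_j(t)$ cells of $x(t)$ have level at least $j$. Put $a_{L+1}(t)=0$
and
\begin{align}
r_{jt}&=a_j(t-1)-a_j(t),\notag\\
s_{jt}&=a_j(t-1)-a_{j+1}(t),\qquad
D_t=\prod_{j=1}^L\binom{s_{jt}}{r_{jt}}.
\end{align}
Given $x=x(t-1)$, a next state with the prescribed counts is obtained
by choosing its level sets $Y_L,\ldots,Y_1$ in this order. The set
$Y_j$ is an arbitrary $(s_{jt}-r_{jt})$-subset of
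\begin{align}
\label{pool}
S_j=\{n:x_n\ge j\}\setminus(Y_{j+1}\cup\cdots\cup Y_L),
\end{align}
and $|S_j|=s_{jt}$. So there are exactly $D_t$ such states. A similar
level-by-level reduction is used for rank modulation in \cite{engad}.

\begin{theorem}
\label{zero}
Let $N$, $K$ and $T$ be arbitrary.

(i) For every profile there are $0$-achievable sizes with
\begin{align}
M_t\ge D_t\prod_{j:\,r_{jt}>0}
\frac{1}{160\,r_{jt}\ln(4r_{jt}N/s_{jt})}\quad\mbox{for all }t.
\end{align}

(ii) For all $0$-achievable sizes there is a profile with
\begin{align}
M_t\le D_t\prod_{j=1}^L(r_{jt}+1)(r_{jt}+2)\quad\mbox{for all }t.
\end{align}
\end{theorem}

Part (i) rests on a colouring lemma. Call a colouring of the
$(s-r)$-subsets of $[N]$ \emph{complete} if every $s$-subset of $[N]$
contains a subset of each colour. Each colour class is then a Tur\'an
system. Pikhurko \cite{pikhurko} constructed a single Tur\'an system
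of density $O(r\ln 2r)/\binom sr$ for fixed $r$ and large $s$; see
\cite{liu,gao} for extensions and improvements. His construction
follows recursions for covering codes \cite{cooper,ksv,lenz}. It tries
to delete $r$ elements from an initial segment of the $s$-set. If this
fails, it leaves the segment intact and works on the rest. We use the
same idea. For a code, however, we need a partition into such systems,
so the reader must be able to tell which segment was used and which
colours failed earlier. The lists and tags in the proof serve this
purpose.

\begin{lemma}
\label{colour}
For $1\le r\le s\le N$ there is a complete colouring with at least
$\binom sr/(160\,r\ln(4rN/s))$ colours.
\end{lemma}

\begin{IEEEproof}
One colour is always possible, so assume $N\ge3$. Put $D=\binom sr$.
We use the Lov\'asz local lemma \cite{erdos,alon} in the following
form. Label the $(z-r)$-subsets of $[N]$ independently. Suppose that
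each $z$-set has a bad event, determined by the labels of its subsets,
of probability at most $N^{-2r}/e$. Then some labelling avoids all bad
events. This holds because a $z$-set shares a $(z-r)$-subset with at
most $N^{2r}$ sets of size $z$, itself included.

First suppose that $s<(8r)^8\ln^2N$. If
$M=\lfloor D/(1+3r\ln N)\rfloor$ is positive, colour uniformly at
random with $M$ colours. A given $s$-set misses a colour with
probability at most $Me^{-D/M}\le N^{-2r}/e$. So a complete colouring
with $\max\{1,M\}\ge D/(2+6r\ln N)$ colours exists. Put
$y=4rN/s\ge4$. Since $\ln^2N\le3\sqrt N$, we have
\begin{align}
N<(2y)^8\ln^2N\le y^{13}\sqrt N.
\end{align}
Hence $\ln N\le26\ln y$ and $2+6r\ln N\le160\,r\ln y$, as required.

From now on suppose that $s\ge(8r)^8\ln^2N$. Put
\begin{align}
b=4r,\qquad\eta=b^{-4r},\qquad
M=\Big\lfloor\frac{D}{48\,r\ln b}\Big\rfloor .
\end{align}
As $D\ge s$, we have $M\ge1$ and so $M\ge D/(96\,r\ln b)$. It suffices
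to find a complete colouring with $M$ colours. Let
$m_i=\lfloor M\eta^{i-1}\rfloor$, and let $h$ be the last index with
$m_h\ge1$. Since $M\le s^r$, we have $b^{h-1}\le s^{1/4}$.

Put $z_i=\lfloor sb^{1-i}\rfloor$ for $2\le i\le h$, and
$z_1=s-z_2-\cdots-z_h\ge s(1-1/(3r))$. For $1\le i\le h$ we have
$sb^{1-i}\ge s^{3/4}\ge6r^2$, and so
$z_i-r+1\ge sb^{1-i}(1-1/(2r))$. Therefore
\begin{align}
\label{di}
d_i:=\binom{z_i}{r}\ge D\Big(\frac{z_i-r+1}{s}\Big)^r
\ge\frac D2\,b^{-r(i-1)}.
\end{align}

\emph{Step 1: labels.} We claim that for each $i\le h$ there is a map
$g_i$ from the $(z_i-r)$-subsets of $[N]$ to
$[m_i]\times{\mathbb F}_2^i$ such that the subsets of any one
$z_i$-set miss at most $m_{i+1}$ values.

Choose $g_i$ uniformly at random. Let $n=2^im_i$ and $k=m_{i+1}+1$, so
that $\eta2^{-i}\le k/n\le1$. A given $z_i$-set misses $k$ or more
values with probability at most
\begin{align}
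\label{miss}
\binom nk\Big(1-\frac kn\Big)^{d_i}
\le\exp\Big(k\ln\frac{en}{k}-\frac{kd_i}{n}\Big).
\end{align}
We have $\ln(en/k)\le1+i\ln2+4r\ln b\le6ir\ln b$, while (\ref{di})
gives
\begin{align}
\frac{d_i}{n}\ge\frac{D}{4M}\Big(\frac{b^{3r}}{2}\Big)^{i-1}
\ge12\,ir\ln b.
\end{align}
So (\ref{miss}) is at most $\exp(-kd_i/(2n))$. Now use (\ref{di})
together with $D\ge(s/r)^r$, $b^{i-1}\le s^{1/4}$ and
$2^{i-1}\le s^{1/8}$. This gives
\begin{align}
\frac{kd_i}{2n}&\ge\eta\,2^{-i-2}\,b^{-r(i-1)}\Big(\frac sr\Big)^r
\ge\Big(\frac{s^{5/8}}{2b^5}\Big)^r\notag\\
&\ge(16\ln N)^r\ge1+2r\ln N.
\end{align}
The local lemma proves the claim. Fix the maps $g_i$.

\emph{Step 2: lists.} Given sets $I_1,I_2,\ldots$ of sizes
$z_1,z_2,\ldots$, we define lists of colours
${\mathcal C}_1\supseteq{\mathcal C}_2\supseteq\cdots$ with
$|{\mathcal C}_i|\le m_i$. Put ${\mathcal C}_1=[M]$. The $u$-th
smallest colour of ${\mathcal C}_i$ is kept in ${\mathcal C}_{i+1}$ if
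and only if $g_i$ misses some value $(u,v)$ on the subsets of $I_i$.
Step 1 gives $|{\mathcal C}_{i+1}|\le m_{i+1}$, so
${\mathcal C}_{h+1}$ is empty. The list ${\mathcal C}_i$ depends only
on $I_1,\ldots,I_{i-1}$.

\emph{Step 3: the colouring.} Let $q_i=z_1+\cdots+z_i$ and $q_0=0$.
Let $Y$ be an $(s-r)$-set, with its elements ranked in increasing
order. Let $W_i(Y)$ consist of the elements of ranks
$q_{i-1}+1,\ldots,q_i-r$, and write $g_i(W_i(Y))=(u_i,v_i)$. Append
zeros to each $v_i$ to reach length $h$. We call
$v_1+\cdots+v_h\in{\mathbb F}_2^h$ the \emph{tag} of $Y$.

Let $\ell$ be the position of the first $1$ in the tag. For $i<\ell$,
let $I_i$ consist of the elements of $Y$ of ranks
$q_{i-1}+1,\ldots,q_i$. These sets determine ${\mathcal C}_\ell$. The
colour of $Y$ is the $u_\ell$-th smallest member of
${\mathcal C}_\ell$. If the tag is zero or there is no such member,
the colour is $1$.

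\emph{Step 4: completeness.} Let $S$ be an $s$-set and $m$ a colour.
Cut $S$ into consecutive segments $I_1,\ldots,I_h$ of sizes
$z_1,\ldots,z_h$, and form their lists. There is an $\ell$ with
$m\in{\mathcal C}_\ell\setminus{\mathcal C}_{\ell+1}$. Say $m$ is the
$u$-th smallest member of ${\mathcal C}_\ell$.

Consider the sets $Y=(S\setminus I_\ell)\cup W$, where $W$ is a
$(z_\ell-r)$-subset of $I_\ell$. Then $W_\ell(Y)=W$. For $i<\ell$, the
set $W_i(Y)$ consists of the first $z_i-r$ elements of $I_i$. For
$i>\ell$, it consists of the last $z_i-r$ elements of $I_i$. So the
vectors $v_i$ with $i\ne\ell$ do not depend on $W$. Since
$m\notin{\mathcal C}_{\ell+1}$, we can choose $W$ so that $u_\ell=u$
and $v_\ell$ is any given vector of ${\mathbb F}_2^\ell$. Choose it so
that the first $\ell$ coordinates of the tag are $(0,\ldots,0,1)$. The
rule of Step 3 then recovers $\ell$, the intact segments
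$I_1,\ldots,I_{\ell-1}$ and the list ${\mathcal C}_\ell$. It gives $Y$
the colour $m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{zero}]
For each $j$ and $t$ with $r_{jt}>0$, fix a colouring from Lemma
\ref{colour} with parameters $r_{jt}$ and $s_{jt}$. A message in round
$t$ consists of one colour for each such $j$. For $j=L,\ldots,1$, the
encoder chooses a subset $Y_j$ of the set $S_j$ in (\ref{pool}) that
has the required colour. If $r_{jt}=0$, it takes $Y_j=S_j$. The
decoder reads the level sets $Y_j$ from the state and outputs their
colours. This proves (i).

For (ii), let $x$ be a state that a zero-error code reaches after
round $t-1$. The $M_t$ messages lead from $x$ to distinct states.
Group these states by their vector $r=(r_{1t},\ldots,r_{Lt})$. The
group of $r$ has at most $D_t(r)$ members, where $D_t(r)$ is the
corresponding value of $D_t$. The weights
$\omega(r)=\prod_j((r_{jt}+1)(r_{jt}+2))^{-1}$ sum to $1$ over all
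nonnegative integer vectors. Hence some nonempty group has
$D_t(r)\ge\omega(r)M_t$. Move to a state in that group and repeat. The
resulting trajectory has the required profile.
\end{IEEEproof}

\section{Upper Bound}
\label{sec_upper}

In the rest of the paper all weights equal $1$. By induction,
\begin{align}
\label{unitV}
e^{V_t(j)}=\binom{j+T-t}{j},
\end{align}
so $F=\ln Z_T$, and Theorem \ref{sharp} gives (\ref{fixedT}). By
(\ref{telescope}), $P$ is the uniform law on trajectories. The $T$
decrements $U(t-1)-U(t)$ and the final level $U(T)$ are exchangeable
and sum to $L$. Each has mean $L/(T+1)$. With $\tau=T-t+1$, we
therefore have
\begin{align}
\label{unit}
\E\,U(t-1)=\frac{L(\tau+1)}{T+1},\qquad
P_t(i|i)=\frac{\tau}{\tau+i}.
\end{align}
We now prove a converse whose constant does not depend on $T$.

\begin{theorem}
\label{upper}
Fix $K$ and $0\le\epsilon<1$. For all $1\le T\le N$,
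\begin{align}
B_\epsilon(N,K,T)\le N\ln Z_T-\frac{T-1}{2}\ln\frac NT+O(T).
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $R=N/(T+1)$. For bounded $R$ the claim follows from (\ref{count}),
so assume that $R$ exceeds a large constant. We may also assume that
$\prod_tM_t\ge Z_T^NR^{-T}$, since otherwise the claim holds.

By (\ref{unit}), the number of nonzero cells of $x(t-1)$ is binomial
under $P$, with mean at least $R(\tau+1)$. Each nonzero cell adds at
least $1/(\tau+1)$ to $v_t$. The Chernoff bound gives
\begin{align}
P\big(v_t(x(t-1))<R/2\big)\le e^{-R\tau/8}.
\end{align}
Let $\tau_0=16\,T\ln R/R$. The number of trajectories on which this
event occurs in some round with $\tau\ge\tau_0$ is at most
\begin{align}
2R^{-2T}Z_T^N\le2R^{-T}\prod_tM_t\le\frac{1-\epsilon}{2}\prod_tM_t .
\end{align}
We can therefore apply Lemma \ref{tree} with $\rho=(1-\epsilon)/2$,
with $u_t=R/2$ when $\tau\ge\tau_0$, and with $u_t=0$ otherwise. By
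(\ref{unitV}) we may take $\delta=\ln(1+1/L)$, which does not depend
on $T$. Hence
\begin{align}
\sum_t\ln M_t\le N\ln Z_T-\frac{T-1-\tau_0}{2}\ln\frac R2+O(T).
\end{align}
Finally, $\tau_0\ln R=O(T)$ and $R\ge N/(2T)$.
\end{IEEEproof}

\section{Achievable Lower Bounds}
\label{sec_lower}

We first show that the coefficient $1/2$ in Theorem \ref{upper} is
attained for growing $T$ when a fixed positive error probability is
allowed. The two theorems together prove (\ref{allT}).

\begin{theorem}
\label{lowereps}
Fix $K$ and $0<\epsilon<1$. For $N\ge3$ and $1\le T\le N$,
\begin{align}
B_\epsilon(N,K,T)\ge{}&N\ln Z_T-\frac{T-1}{2}\ln\frac NT\notag\\
&-O(T\ln\ln N).
\end{align}
\end{theorem}

\begin{IEEEproof}
Under $P$, the variable $\imath_t$ is a sum of $N$ independent copies
of $\xi=-\ln P_t(U(t)|U(t-1))$, and $0\le\xi\le\ln Z_T=O(\ln N)$. A
cell changes in round $t$ with probability at most $L/(T+1)$. If it
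does not change, then $\xi\le U(t-1)/\tau$ by (\ref{unit}), and this
bound has mean at most $2L/(T+1)$. So $\E\xi=O(T^{-1}\ln N)$ and
$\E\xi^2=O(T^{-1}\ln^2N)$. Hence $\lfloor\imath_t\rfloor$ has variance
$O((N/T)\ln^2N)$.

An integer variable of variance $\sigma^2$ has entropy at most
$\frac12\ln(2\pi e(\sigma^2+1/12))$ \cite{cover}. By
(\ref{telescope}), $\lfloor\imath_T\rfloor$ takes at most $T$ values
once the other $\lfloor\imath_t\rfloor$ are given. So the entropy of
the vector $(\lfloor\imath_t\rfloor)_{t\le T}$ is at most
\begin{align}
\Delta=\frac{T-1}{2}\ln\frac NT+O(T\ln\ln N).
\end{align}
Some value $(k_t)$ of this vector is therefore taken by at least
$Z_T^Ne^{-\Delta}$ trajectories. Their prefixes form a tree of depth
$T$. A node at depth $t-1$ has at most $b_t=e^{k_t+1}$ children,
because each child has conditional $P$-probability above $1/b_t$. Also
$\prod_tb_t\le e^TZ_T^N$.

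We make the tree nearly regular by a standard pigeonhole argument,
applied for $t=T,\ldots,1$. Give a node at depth $t-1$ with $d$
remaining children the class $j=\lfloor\ln(b_t/d)\rfloor\ge0$. Since
$\sum_{j\ge0}(j+2)^{-2}<1$, some class $j_t$ carries at least a
fraction $(j_t+2)^{-2}$ of the remaining leaves. Keep only these
leaves and their ancestors. Later steps do not change the children of
a node at depth $t-1$ that survives them.

In the final tree, every node at depth $t-1$ has between
$d_t=b_te^{-j_t-1}$ and $ed_t$ children. Counting leaves gives
\begin{align}
\label{leaves}
Z_T^Ne^{-\Delta}\prod_t(j_t+2)^{-2}\le\prod_t(ed_t)\le Z_T^Ne^{T-J},
\end{align}
where $J=\sum_tj_t$. As $2\ln(j+2)\le j/2+2$, it follows that
$J\le2\Delta+6T=O(T\ln N)$. By concavity,
$\sum_t\ln(j_t+2)\le T\ln(2+J/T)=O(T\ln\ln N)$. The first inequality
in (\ref{leaves}) now gives
\begin{align}
\sum_t\ln d_t\ge N\ln Z_T-\Delta-O(T\ln\ln N).
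\end{align}
Let $G_t$ be the set of states that occur at depth $t$ in the final
tree. Lemma \ref{binning} provides a code with
$M_t\ge d_t/(2\ln(3T/\epsilon))$ for all $t$, which proves the
theorem.
\end{IEEEproof}

With zero error, the loss still has the order given by Theorem
\ref{upper}. The next theorem completes the proof of (\ref{allTzero}).

\begin{theorem}
\label{lowerzero}
Fix $K$. For all $1\le T\le N$,
\begin{align}
B_0(N,K,T)\ge N\ln Z_T-O\Big(T\ln\frac{2N}{T}\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
Let $a$ be the profile of a uniformly random trajectory. A given
profile has probability $\prod_tD_t/Z_T^N$, so
\begin{align}
\E\sum_t\ln D_t=N\ln Z_T-H(a).
\end{align}
The numbers $r_{jt}$ determine $a$, and $\sum_tr_{jt}\le N$ for each
$j$. A nonnegative integer variable of mean $\mu$ has entropy at most
$1+\ln(1+\mu)$. By concavity, $H(a)\le LT(1+\ln(1+N/T))$.

Using $\ln y\le y$, the total loss in Theorem \ref{zero}(i) is at most
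\begin{align}
\label{loss}
\sum_{j,t}\Big(\ln1280+2\ln(1+r_{jt})+\ln\frac{N+1}{s_{jt}+1}\Big).
\end{align}
The first two terms sum to $O(T\ln(2N/T))$, again by concavity. The
variable $s_{jt}$ is binomial with parameters $N$ and
$\sigma_{jt}=\Prob(U(t-1)\ge j\ge U(t))$. Therefore
$\E[(N+1)/(s_{jt}+1)]\le1/\sigma_{jt}$. Since $Z_T\le(2T)^L$,
\begin{align}
\sigma_{jt}&\ge\Prob(U(t)=j)\notag\\
&=\frac{1}{Z_T}\binom{L-j+t-1}{L-j}\binom{j+T-t}{j}\notag\\
&\ge\frac{1}{2^LL!}\Big(\frac tT\cdot\frac{T-t+1}{T}\Big)^L.
\end{align}
We have $\sum_t\ln(T/t)\le T$. By Jensen's inequality, the last terms
of (\ref{loss}) thus have total expectation $O(T)$. Some profile does
at least as well as the average, and we apply Theorem \ref{zero}(i) to
it.
\end{IEEEproof}

We can also optimize over the number of rounds. The lower bound below
follows the schedule of \cite{ma}, in which one cell drops by one
level in each round.

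\begin{theorem}
\label{maxeff}
For all $N$ and $K$, the largest efficiency $c_{\max}$ of a zero-error
code with any number of rounds satisfies
\begin{align}
\ln N-9\le\frac{c_{\max}}{\alpha(1-1/K)}\le\ln N+2 .
\end{align}
\end{theorem}

\begin{IEEEproof}
Take $T=NL$. Lower the cells one at a time from level $L$ to $L-1$,
then from $L-1$ to $L-2$, and so on. In each round one number $r_{jt}$
equals $1$ and the others vanish. In each of the $L$ phases, the
corresponding $s=s_{jt}$ runs through $N,\ldots,1$. Theorem
\ref{zero}(i) gives $M_t\ge s/(160\ln(4N/s))\ge s^2/(640N)$. Since
$\ln N!\ge N\ln N-N$, we get $\sum_t\ln M_t\ge LN(\ln N-9)$.

For the upper bound, a round with $M_t=1$ can be merged into the next
round, or dropped if it is the last. In every other round some message
changes the state. So we may assume $T\le NL$. Then
$Z_T\le(e(N+1))^L$, and (\ref{count}) gives
$\sum_t\ln M_t\le LN(\ln N+2)$.
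\end{IEEEproof}

\section{The Tradeoff between Efficiency and Payload}
\label{sec_tradeoff}

For $0<p\le\ln K$, let $c_\epsilon(p,N)$ be the largest efficiency of
a code of length $N$ with payload at least $p$ and error probability
at most $\epsilon$. The function $\ln Z_T=\sum_{j=1}^L\ln(1+T/j)$ is
concave in $T$ and vanishes at $0$, so $T^{-1}\ln Z_T$ is decreasing.
Let $T_p$ be the largest integer $T$ with $\ln Z_T\ge pT$. For fixed
$K$, we have $T_p\sim(L/p)\ln(1/p)$ as $p\to0$.

\begin{theorem}
\label{tradeoff}
Fix $K$.

(i) Uniformly in $N\ge1$ and $0<p\le\ln K$,
\begin{align}
c_0(p,N)=\alpha\Big(1-\frac1K\Big)\big(\ln\min\{N,T_p\}+O(1)\big).
\end{align}

(ii) Fix $0<\epsilon<1$ and a payload $p$ with $\ln Z_{T_p}>pT_p$. As
$N\to\infty$,
\begin{align}
c_\epsilon(p,N)=\frac\alpha K\Big(\ln Z_{T_p}
-\frac{(T_p-1)\ln N+O(1)}{2N}\Big).
\end{align}
\end{theorem}

\begin{IEEEproof}
By (\ref{count}), a zero-error code with payload at least $p$ has
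$T\le T_p$ and $c\le(\alpha/K)\ln Z_{T_p}$. Since
$\ln Z_T=L\ln T+O(1)$, this and Theorem \ref{maxeff} give the upper
bound in (i).

For the lower bound put $T'=\min\{N,T_p\}$. If $T'$ is below a large
constant, a single uncoded write suffices. Otherwise take
$T=\lfloor T'/2\rfloor$. Theorem \ref{lowerzero} gives a code that
records at least $L\ln T'-O(1)$ nats per cell. This is at least
$\frac12\ln Z_{T'}$ because $T'$ is large. The payload is therefore at
least $(\ln Z_{T'})/T'\ge p$, and (i) follows.

For (ii), convexity shows that $pT-\ln Z_T$ is bounded below by a
positive constant for integers $T>T_p$. So for large $N$,
(\ref{count}) excludes all such $T$. The quantity $B_\epsilon(N,K,T)$
is nondecreasing in $T$. By (\ref{fixedT}), an optimal code with $T_p$
rounds has payload above $p$ for large $N$. Hence
$c_\epsilon(p,N)=\alpha B_\epsilon(N,K,T_p)/(KN)$, and (\ref{fixedT})
gives the formula.
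\end{IEEEproof}

Thus lowering the payload raises the efficiency logarithmically until
$p$ is of order $(\ln N)/N$. Beyond that point, the block length
limits any further gain to an additive constant.

\section{Conclusion}
\label{sec_concl}

For fixed $K$, $T$ and $0<\epsilon<1$, the coding theorem for flash
memories is now sharp to within an additive constant in every
direction with positive weights. We have also given a zero-error form
that remains informative when the number of rounds is proportional to
the block length. For fixed $K$, it determines the zero-error tradeoff
between efficiency and payload to within an additive constant. We have
not determined the constant in the zero-error loss (\ref{allTzero}).
In particular, we do not know whether (\ref{fixedT}) holds in general
for $\epsilon=0$. Nor have we shown that the bounds can be attained
with efficient encoders and decoders.

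\end{document}
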